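# The fused Kendall filter needs noise: a blind spot and sharp screening thresholds

Claude

*Autonomous unpublished manuscript*

Interaction screening is usually expected to become easier as the noise in the response decreases. We ask whether this holds for the fused interaction filter of Chamlal, Benzmane and Ouaderhman (Math. Model. Comput. **10** (3), 703–711 (2023)), and show that it does not. For $Y=X_1X_2+W$ with symmetric predictors, the normalized score of the true pair tends to zero exactly when the noise $W$ is constant. For independent Gaussian predictors we find the exact rate and deduce sharp screening thresholds. Without noise, the algorithm loses the true pair once $\log p$ exceeds $\frac{4}{9\pi}n(\log\log n)^3/(\log n)^2$. For polynomial $p$, that pair drops from first to last place when the number of slices passes $\frac13(2n)^{1/3}\log n$. Any fixed nonconstant noise removes both failures. We also identify all pairs with a positive limit score in Gaussian interaction models with Gaussian noise and no main effects.

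**Keywords:** *interaction screening; conditional Kendall's tau; slicing; fusion; phase transition.*

**2010 MSC:** 62G20, 62H20, 62F07

## 1. Introduction

Since the work of Fan and Lv [1], screening has been a standard first step in high-dimensional regression, and several methods screen pairs of predictors [2–4]. The Kendall interaction filter [4] compares Kendall's tau within each class of a categorical response with its overall value. Chamlal, Benzmane and Ouaderhman [5] extended it to continuous responses by the slicing and fusion of [6, 7]. Their fused interaction filter is intended for the model

$$Y=a_0+\sum_j a_jX_j+\sum_{k<l}b_{kl}X_kX_l+W,\tag{1}$$

where the noise $W$ is independent of the predictors.

The guarantees in [4, 5] assume that interactive pairs have large scores, and do not compute these scores from (1). We ask how the score depends on the noise. In particular, is the noiseless product $Y=X_1X_2$ an easy case?

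It turns out to be a blind spot of the filter, and any noise removes it (Theorem 1). Gaussian noise also makes every interaction visible in Gaussian models without main effects (Theorem 2). For the product, we compute the score to first order in the number of slices and the noise level (Theorem 3). This gives matching conditions for success and failure, with exact constants (Theorem 4).

Several earlier results are related. For the fused Kolmogorov filter, thin slices detect every dependence under a continuity assumption [7, Lemma 1]. It is noted in [4] that a zero Kendall score does not imply independence. Derumigny, Fermanian and Min [8] constructed examples in which pointwise and slicewise conditional Kendall's taus behave differently, and Pinelis [9] studied laws for which Kendall's statistic is degenerate. Sensitivity to the number of slices is known for sliced average variance estimation [10], and added noise is known to improve some sign and rank detectors [11]. To our knowledge, the blind spot in (1) and the thresholds below are new.

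Section 2 defines the filter and proves the theorems. Section 3 applies them to three asymptotic scenarios, and Section 4 concludes.

## 2. Method

### 2.1. Motivation

Let $X_1,X_2$ be independent standard normal variables. Given $X_1X_2=y>0$, the point $(X_1,X_2)$ lies on a hyperbola. Two points on the same branch are discordant, and two points on opposite branches are concordant. These cases are equally likely, so the conditional Kendall's tau is zero. The same holds for $y<0$. The filter can therefore see the product only through the thickness of a slice or through noise.

### 2.2. The fused filter

A tilde denotes an independent copy. For a pair $(j,k)$ and an interval $J$, put

$$h=\operatorname{sgn}(X_j-\tilde X_j)\operatorname{sgn}(X_k-\tilde X_k),\qquad \tau=\mathbb Eh,\qquad \tau(J)=\mathbb E[h\mid Y,\tilde Y\in J].$$

For a partition $\mathcal P$ of $\mathbb R$ into intervals, let $\omega_{jk}(\mathcal P)=\sum_{J\in\mathcal P}\mathbb P(Y\in J)\,|\tau(J)-\tau|$. If $\mathcal P_g$ is the partition into $g$ equally likely intervals, the fused score is

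$$f_{jk}=\frac1{G-2}\sum_{g=3}^G\omega_{jk}(\mathcal P_g).$$

This is the score of [5] divided by the number of partitions, which does not affect the ranking.

In a sample of size $n$, the observation whose response has rank $i$ goes to slice $\lceil ig/n\rceil$. Let $n_s$ and $\hat\tau_s$ be the size and Kendall's statistic of slice $s$, with $g$ suppressed. Let $\hat\tau$ be Kendall's statistic of the whole sample. The empirical score is

$$\hat f_{jk}=\frac1{G-2}\sum_{g=3}^G\sum_{s=1}^g\frac{n_s}{n}\,|\hat\tau_s-\hat\tau|.$$

The algorithm of [5] takes $G=\lceil\log n\rceil$ and keeps the $\lceil n/\log n\rceil$ highest-ranked pairs.

Finally, let $\tau(y)$ be Kendall's tau of $(X_j,X_k)$ given $Y=y$. The *limit score* is $f^\infty_{jk}=\mathbb E|\tau(Y)-\tau|$.

### 2.3. Theoretical results

Write $Z=X_1X_2$, and let $q$ and $q_Y$ be the densities of $Z$ and $Y$. The letters $c,C$ denote positive constants that may change from line to line. We use the following conditions.

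**Condition 1:** $(X_1,X_2)$ has a positive continuous density that is even in each variable, and $q\in L^2$.

**Condition 2:** $X_1,\dots,X_p,\varepsilon$ are independent standard normal variables.

**Condition 3:** $p\ge3$, $\log p=o(n)$ and $\log n\le G=o(n/\log n)$.

Condition 2 implies Condition 1, by the formula for $q$ in Section 2.3.2.

#### 2.3.1. The limit score

**Lemma 1.** *If $(X_j,Y)$ and $(X_k,Y)$ have densities, then $\omega_{jk}(\mathcal P)\to f^\infty_{jk}$ as $\max_{J\in\mathcal P}\mathbb P(Y\in J)\to0$. In particular, $f_{jk}\to f_{jk}^\infty$ as $G\to\infty$.*

**Proof.** We may assume that $Y$ is uniform. Let $\mu_y$ be the law of $(X_j,X_k)$ given $Y=y$. Apply Lebesgue's differentiation theorem to a countable convergence-determining class. For almost every $y$, the law given the slice containing $y$ then converges weakly to $\mu_y$. The margins of $\mu_y$ have no atoms, so $h$ is continuous $\mu_y\otimes\mu_y$-almost everywhere. Hence $\tau(J)\to\tau(y)$, and dominated convergence finishes the proof. ∎

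For the pair $(1,2)$, define

$$D=\{(|X_1|-|\tilde X_1|)(|X_2|-|\tilde X_2|)>0\},\qquad \gamma(J)=\mathbb P(D\mid Y,\tilde Y\in J).$$

**Lemma 2.** *If $|X_i|\ne|\tilde X_i|$ for $i=1,2$, then*

$$\tfrac12\big[h(X,\tilde X)+h(X,-\tilde X)\big]=\mathbb 1_D\operatorname{sgn}(Z+\tilde Z).\tag{2}$$

**Proof.** The sign of $X_i-\tilde X_i$ is that of $X_i$ if $|X_i|>|\tilde X_i|$, and that of $-\tilde X_i$ otherwise. On $D$ the same point dominates in both coordinates. So both terms equal the sign of whichever of $Z,\tilde Z$ has the larger modulus. Off $D$, exactly one factor of $h$ changes sign with $\tilde X$. ∎

**Theorem 1 (The blind spot).** *Assume Condition 1, and let $Y=X_1X_2+W$ with $W$ independent of $(X_1,X_2)$. Then $f^\infty_{12}=0$ if and only if $W$ is almost surely constant.*

**Proof.** By symmetry, $\tau=0$. Put

$$\kappa(z,z')=q(z)q(z')\,\mathbb P(D\mid Z=z,\tilde Z=z').$$

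For almost every $z$, the law of $(X_1,X_2)$ given $Z=z$ is centrally symmetric. The corresponding law of $(|X_1|,|X_2|)$ depends only on $|z|$ and charges every arc of its branch of the hyperbola. Thus $\kappa$ is symmetric and even in each variable. It vanishes when $|z|=|z'|$ and is positive otherwise. By (2) and Bayes' formula,

$$q_Y(y)^2\tau(y)=\mathbb E\big[\operatorname{sgn}(2y-W-\tilde W)\,\kappa(y-W,y-\tilde W)\big].$$

This is zero if $W$ is constant.

In general, put $m=(W+\tilde W)/2$ and $\Delta=(W-\tilde W)/2$. The function $t\mapsto\kappa(t-\Delta,t+\Delta)$ is even, and its integral is at most $\|q\|_2^2$. Fubini's theorem gives

$$\int\arctan(y)\,q_Y(y)^2\tau(y)\,dy=\mathbb E\int_0^\infty\big[\arctan(m+t)-\arctan(m-t)\big]\kappa(t-\Delta,t+\Delta)\,dt.$$

The inner integral is nonnegative, and positive when $\Delta\ne0$. If $W$ is not constant, this event has positive probability, so $f_{12}^\infty>0$. ∎

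**Theorem 2 (Visibility under Gaussian noise).** *In model (1), let $W\sim N(0,\sigma^2)$ with $\sigma>0$. Let $B$ be the symmetric matrix with zero diagonal and entries $b_{kl}$.*

*(a) Assume Condition 2 and $a_1=\dots=a_p=0$. Then $f^\infty_{jk}>0$ if and only if $(B^m)_{jk}\neq0$ for some $m\ge1$. In particular, $b_{jk}\ne0$ implies $f^\infty_{jk}>0$.*

*(b) Let the main effects be arbitrary, and let the predictors be independent, integrable and absolutely continuous. If $b_{jk}\ne0$, the set of $\sigma>0$ with $f_{jk}^\infty=0$ is bounded and has no positive accumulation point.*

**Proof.** Let $Q=Y-W$, and let $\varphi_\sigma$ be the density of $W$. We have $\tau=0$ and

$$q_Y(y)^2\tau(y)=\mathbb E\big[h\,\varphi_\sigma(y-Q)\varphi_\sigma(y-\tilde Q)\big].\tag{3}$$

(a) We may take $Q=X^\top BX/2$. Suppose first that $(B^m)_{jk}=0$ for all $m$. Consider the reflection equal to $-1$ on the span of the $j$th columns of $I,B,B^2,\dots$ and to $+1$ on its orthogonal complement. It preserves $Q$, $X_k$ and the law of $X$, and changes the sign of $X_j$. Hence $f^\infty_{jk}=0$.

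Otherwise, the entries $jj$, $kk$ and $jk$ of $\Gamma(z)=(I-zB)^{-1}$ are nonzero rational functions. For $|\operatorname{Re}z|,|\operatorname{Re}w|<1/\|B\|$, define the holomorphic functions

$$M(z)=\mathbb Ee^{zQ}=\det(I-zB)^{-1/2},\qquad H(z,w)=\mathbb E\big[he^{zQ+w\tilde Q}\big],\qquad \theta=\frac{\pi H(z,w)}{2M(z)M(w)}.$$

For real $z,w$, exponential tilting makes $X-\tilde X$ centered normal with covariance $\Sigma=\Gamma(z)+\Gamma(w)$. Sheppard's formula says that the product of the signs of two centered jointly normal variables has mean $2/\pi$ times the arcsine of their correlation. So

$$\Sigma_{jj}\Sigma_{kk}\sin^2\theta=\Sigma_{jk}^2,$$

and this identity extends to complex $z,w$ by analyticity.

Write $H_t,\theta_t$ for the values at $(z,w)=(i(\xi+t),i(\xi-t))$, and let $\xi\to\infty$. A nonzero rational function is asymptotic to a monomial. Using continuity in $t$ to fix signs, we get, uniformly for $|t|\le\sqrt\xi$,

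$$\frac{M(i(\xi\pm t))}{M(i\xi)}\to1,\qquad \frac{\sin\theta_t}{\sin\theta_0}\to1.$$

Also $|\sin\theta_0|\ge\xi^{-C}$, and hence $|H_0|\ge\xi^{-C}$.

We claim that $\theta_t/\theta_0\to1$ uniformly. With $u=\theta_t-\theta_0$,

$$\sin\theta_t/\sin\theta_0-1=\sin u\,\big(\cot\theta_0-\tan(u/2)\big).\tag{4}$$

Fix a small $\delta>0$, and suppose that $|u|$ reaches $\delta\min(1,|\theta_0|)$. If $|\theta_0|\le1$, then $|\cot\theta_0|\ge c/|\theta_0|$, so (4) has modulus at least $c\delta$ there. If $|\theta_0|>1$, then $|u|$ takes both values $\delta/3$ and $\delta$. The two values of $\tan(u/2)$ differ by at least $c\delta$, so (4) has modulus at least $c\delta^2$ at one of these points. Both cases are impossible for large $\xi$, which proves the claim.

By (3), the Fourier transform of $q_Y^2\tau(\cdot)$ at $2\xi$ equals $e^{-\sigma^2\xi^2}/(2\pi)$ times

$$\int e^{-\sigma^2t^2}H_t\,dt=H_0\Big(\frac{\sqrt\pi}{\sigma}+o(1)\Big)+O(e^{-\sigma^2\xi}),$$

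where we used $|H_t|\le1$ for $|t|>\sqrt\xi$. This is nonzero for large $\xi$, so $f^\infty_{jk}>0$.

(b) By (3),

$$4\sqrt\pi\,\sigma\int y\,q_Y(y)^2\tau(y)\,dy=\mathbb E\big[h\,(Q+\tilde Q)\,e^{-(Q-\tilde Q)^2/4\sigma^2}\big].$$

The right side is analytic in $\sigma>0$ and tends to $2\mathbb E[hQ]$ as $\sigma\to\infty$. Every term of $Q$ other than $b_{jk}X_jX_k$ omits $X_j$ or $X_k$ and contributes zero. The limit is therefore $\frac12b_{jk}\,\mathbb E|X_j-\tilde X_j|\,\mathbb E|X_k-\tilde X_k|\neq0$, and the claim follows. ∎

#### 2.3.2. The score under small noise

In this subsection we assume Condition 2 and take $Y=X_1X_2+\sigma\varepsilon$ with $\sigma\ge0$.

Let $K(z)=\int_0^\infty e^{-z\cosh t}\,dt$ be the Bessel function $K_0$. The function $e^zK(z)$ is continuous and decreasing. It is equivalent to $\log(1/z)$ at zero and to $\sqrt{\pi/(2z)}$ at infinity. Consequently, for $y>0$,

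$$\frac{K(v)}{K(y)}\le Ce^{|v-y|}\ \text{ if } v\ge y/2,\qquad \frac{K(v)}{K(y)}\to1\ \text{ if } v-y=o(\min(1,y)).\tag{5}$$

A change of variables gives $q(z)=K(|z|)/\pi$. It also shows that, given $|Z|=z$, the variable $\log|X_1/X_2|$ has density $e^{-z\cosh t}/(2K(z))$. The event $D$ says that the two copies of this variable differ by less than $L=\big|\log|z/z'|\big|$. Convolving the two densities gives

$$\pi^2\kappa(z,z')=\int_0^LK\Big(\sqrt{z^2+z'^2+2|zz'|\cosh t}\Big)\,dt.$$

Since $K$ decreases,

$$L\,K\big(\sqrt{2z^2+2z'^2}\big)\le\pi^2\kappa(z,z')\le L\,K(|z|+|z'|).\tag{6}$$

For $J=[y,y+\ell]$, let $V=y+\ell U+\sigma\varepsilon$, where $U$ is uniform on $[0,1]$ and independent of $\varepsilon$. The density of $V$ at $z$ is $\mathbb P(z+\sigma\varepsilon\in J)/\ell$. Hence, by (2),

$$\gamma(J)=\frac{\mathbb E\kappa(V,\tilde V)}{(\mathbb Eq(V))^2},\qquad \tau(J)=\frac{\mathbb E[\operatorname{sgn}(V+\tilde V)\kappa(V,\tilde V)]}{(\mathbb Eq(V))^2}.\tag{7}$$

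**Lemma 3.** *Put $\rho=\ell+\sigma$, $r=|y|+\rho$ and $\lambda(y)=K(2y)/(yK(y)^2)$.*

*(a) If $r$ is small enough, then $\gamma(J)\le C/\log(1/r)$.*

*(b) If $y>0$ and $\rho=o(\min(1,y))$, then $\mathbb Eq(V)\sim q(y)$ and $\tau(J)\sim\gamma(J)\sim\lambda(y)\,\mathbb E|V-\tilde V|$. The first equivalence also holds for $\ell=0$.*

**Proof.** The density of $V$ is at most $C/r$ on $[-r/4,r/4]$. Indeed, if $\rho\ge r/4$, it is at most $1/\max(\ell,\sigma)$ everywhere. Otherwise $|y+\ell U|\ge r/2$, and $\varphi_\sigma(x)\le C/r$ for $|x|\ge r/4$. Since also $\mathbb EV^2\le r^2$, the variable $\log(|V|/r)$ is bounded in $L^4$. As $K(v)=\log_+(1/v)+O(1)$, we obtain

$$\big\|\log|V/\tilde V|\big\|_4\le C,\qquad \big\|K(|V|)-\log_+(1/r)\big\|_4\le C.\tag{8}$$

Part (a) follows from (6)–(8).

For (b), let $E$ be the event that $|V-y|$ and $|\tilde V-y|$ are at most $y/2$. By (5) and (6), the ratios

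$$\frac{q(V)}{q(y)}\qquad\text{and}\qquad\frac{\pi^2y\,\kappa(V,\tilde V)}{K(2y)\,|V-\tilde V|}$$

tend to one in probability. On $E$ they are at most $Ce^{|V-y|+|\tilde V-y|}$, so their products with $\mathbb 1_E$ tend to one in $L^2$. Moreover, $V+\tilde V>0$ on $E$, and the $L^1$ and $L^2$ norms of $V-\tilde V$ are both of order $\rho$. Thus $E$ gives the stated contributions to (7).

Next, $\mathbb P(E^c)\le Ce^{-cy^2/\rho^2}$ and $K(2y)\ge ce^{-3y}(1+\log_+(1/y))$. By (6), (8) and the Cauchy–Schwarz inequality, the contribution of $E^c$ to each expectation is at most

$$CK(2y)\,e^{3y-cy^2/\rho^2}=o\big(\rho K(2y)/y\big).$$

Here we used $y\le y/\rho\to\infty$. This contribution is negligible. ∎

**Theorem 3 (The exact rate).** *Let $g\to\infty$ and $\sigma\to0$ in any way, with $\sigma=0$ allowed. Let $\mathcal P$ consist of $g$ intervals whose probabilities are uniformly $(1+o(1))/g$. Then*

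$$\omega_{12}(\mathcal P)\sim\sum_{J\in\mathcal P}\mathbb P(Y\in J)\gamma(J)\sim\psi(g,\sigma):=\frac4{3\sqrt\pi}\frac{\sqrt{\log g}}g+\frac4{\pi^{3/2}}\,\sigma\log\frac1\sigma,$$

*where the last term is zero for $\sigma=0$.*

**Proof.** Put $\eta=\sigma+1/g$ and $A=(\log(1/\eta))^{1/4}$. Then $A\to\infty$ and $A\eta=o(\psi)$. By (7), $|\tau(J)|\le\gamma(J)$. A convolution of symmetric unimodal laws is symmetric unimodal, so $q_Y$ decreases on $(0,\infty)$. Lemma 3(b) with $\ell=0$ gives $q_Y\sim q$ uniformly on $[A\eta,\infty)$. In particular, slices meeting $[-1,1]$ have length $O(1/g)$.

The slices meeting $[-A\eta,A\eta]$ have total probability at most

$$\mathbb P(|Y|\le2A\eta)\le\mathbb P(|Z|\le2A\eta)\le CA\eta\log(1/\eta).$$

By Lemma 3(a), they contribute $O(A\eta)$ to either sum. The first and last $\lceil A\rceil$ slices contribute $O(A/g)$. We discard all these slices.

The remaining positive slices fill an interval $[y_-,y_+]$ with $y_-\sim A\eta$ and $\mathbb P(Y>y_+)\sim A/g$. Hence $y_+\sim\log g$. Since $\int_y^\infty q\le q(y)$, we have $q_Y(y_+)\ge A/(2g)$, so these slices have length $O(1/A)$. Together with the bound $O(1/g)$ near the origin, this shows that Lemma 3(b) applies to all of them uniformly.

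On each of these slices, $\lambda$ and $q$ vary by a factor $1+o(1)$, and $1/g\sim\ell q(y)$. Jensen's inequality and the triangle inequality give

$$\max\Big(\frac\ell3,\frac{2\sigma}{\sqrt\pi}\Big)\le\mathbb E|V-\tilde V|\le\frac\ell3+\frac{2\sigma}{\sqrt\pi}.$$

Up to factors $1+o(1)$, their contribution to either sum therefore lies between

$$\frac1{3g}\int_1^{y_+}\lambda+\frac{2\sigma}{\sqrt\pi}\int_{y_-}^1\lambda q\qquad\text{and}\qquad\frac1{3g}\int_{y_-}^{y_+}\lambda+\frac{2\sigma}{\sqrt\pi}\int_{y_-}^{y_+}\lambda q.$$

At infinity, $\lambda(y)\sim(\pi y)^{-1/2}$. At zero, $\lambda(y)\sim1/(y\log(1/y))$ and $\lambda(y)q(y)\sim1/(\pi y)$. Thus

$$\int_1^{y_+}\lambda\sim2\sqrt{\frac{\log g}\pi},\quad\int_{y_-}^1\lambda=O(\log\log g),\quad\int_{y_-}^1\lambda q\sim\frac{\log(1/\eta)}\pi,\quad\int_1^\infty\lambda q<\infty.$$

The two bounds are therefore equivalent. The negative slices contribute the same amount asymptotically. Finally, $\sigma\log(1/\sigma)$ and $\sigma\log(1/\eta)$ differ by at most $1/g=o(\psi)$. ∎

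#### 2.3.3. The screening thresholds

Define

$$S=\frac8{9\sqrt\pi}\frac{(\log G)^{3/2}}G+\frac4{\pi^{3/2}}\,\sigma\log\frac1\sigma,\qquad T_1=\frac43\sqrt{\frac{\log p}n},\qquad T_2=\frac49\sqrt{\frac{2G}{\pi n}}.$$

**Lemma 4.** *Assume Conditions 2 and 3, and let $Y=X_1X_2+W$. If $W=\sigma\varepsilon$ with $\sigma=\sigma_n\to0$, then $\hat f_{12}=S+o_P(S+T_2)$. If the law of $W$ is fixed, then $\hat f_{12}\to f^\infty_{12}$ in probability.*

**Proof.** For each $g$, cut $\mathbb R$ into intervals $J_1,\dots,J_g$ at the largest responses of the first $g-1$ slices. The probability of $J_s$ under the law of $Y$ is a sum of $n/g+O(1)$ uniform spacings. Since $n/(G\log n)\to\infty$, Chernoff's bound gives a sequence $\delta_n\to0$ with the following property. If $E_g$ is the event that all $g$ probabilities lie within $(1\pm\delta_n)/g$, then $\mathbb P(\bigcap_gE_g)\to1$.

Given the cuts for one $g$, the other observations of slice $s$ form an independent sample from the law given $Y\in J_s$. Removing a cut observation changes $\hat\tau_s$ by $O(g/n)$. By (2), the first projection of $h$ in this slice has modulus at most $\mathbb P(D\mid X,\tilde Y\in J_s)$. Its variance $\zeta$ is therefore at most $\gamma(J_s)$. Kendall's statistic on $m$ points has variance at most $4\zeta/m+2/(m(m-1))$ [12], so

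$$\mathbb E\big[\,|\hat\tau_s-\tau(J_s)|\ \big|\ \text{cuts}\big]\le C\sqrt{\gamma(J_s)g/n}+Cg/n.\tag{9}$$

Suppose that $\sigma\to0$. On $E_g$, Theorem 3 gives, uniformly for $\log G\le g\le G$,

$$\sum_s\frac{n_s}n|\tau(J_s)|\sim\psi(g,\sigma),\qquad\sum_s\frac{n_s}n\gamma(J_s)=o(1).$$

By the Cauchy–Schwarz inequality, the weighted sum of the bounds (9) is $o(\sqrt{G/n})$ on $E_g$. The terms with $g<\log G$ contribute $O(\log G/G)=o(S)$ to $\hat f_{12}$, and $\hat\tau=O_P(n^{-1/2})$. The average of $\psi(g,\sigma)$ over $g$ is equivalent to $S$, so Markov's inequality proves the first claim. For the second, use Lemma 1 in place of Theorem 3, and $\gamma\le1$ in (9). ∎

The next proof uses two published inequalities.

- Martingale differences satisfy $\|\sum d_i\|_r^2\le(r-1)\sum\|d_i\|_r^2$ for $r\ge2$ (Rio [13]).
- Let $\Xi$ be a sum of independent centered variables bounded by $b$, with variance $v$. If $t>0$, $t^2/v\to\infty$ and $tb/v\to0$, then $\log\mathbb P(\Xi>t)\ge-(1+o(1))t^2/(2v)$ (Kolmogorov; see [14, Theorem 5.2.2]).

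**Lemma 5.** *Assume Conditions 2 and 3, and let $Y=X_1X_2+W$. Call every pair other than $(1,2)$ null.*

*(a) The maximum of $|\hat f_{jk}-T_2|$ over the null pairs is $o(T_2)+O_P(T_1)$.*

*(b) Let $G=o(\log p)$ and $\delta>0$. With probability tending to one, all null scores are at most $(1+\delta)T_1$, and more than $n$ of them exceed $(1-\delta)T_1$.*

**Proof.** We condition on the responses, which fixes the slices. A null pair $j<k$ has $k\ge3$.

(a) Condition also on column $j$. Each $\hat\tau_s$ has the law of Kendall's statistic under independence, which is asymptotically normal with variance equivalent to $4/(9n_s)$ [12]. So $\mathbb E|\hat\tau_s|\sim\frac23\sqrt{2g/(\pi n)}$ uniformly, while $\mathbb E|\hat\tau|=O(n^{-1/2})$. Averaging over $g$ gives $\mathbb E\hat f_{jk}\sim T_2$. Changing one entry of column $k$ changes $\hat f_{jk}$ by at most $8/n$. The bounded differences inequality and a union bound prove (a).

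(b) *Linearization.* Let $u_{ik}=2\Phi(X_{ik})-1$, which is uniform on $[-1,1]$. Let $I$ be a slice or the whole sample, with $m$ points. Put

$$\alpha_i^I=\frac1{m-1}\sum_{t\in I}\operatorname{sgn}(X_{ij}-X_{tj})\ \text{ if } j\le2,\qquad \alpha_i^I=u_{ij}\ \text{ if }j\ge3.$$

Hoeffding's decomposition, taken conditionally on column $j$ when $j\le2$, reads

$$m\hat\tau_I=2\sum_{i\in I}\alpha^I_iu_{ik}+R_I,\qquad R_I=\frac2{m-1}\sum_{i<t}d_{it}.$$

Here $|d_{it}|\le3$, and $d_{it}$ has mean zero given either of its two observations. Two applications of Rio's inequality give $\|R_I\|_r\le Cr$, so $\mathbb Ee^{c|R_I|}\le2$. The remainders of the slices of one partition are independent, and $g=o(\log p)$. Their absolute values, together with that of the whole sample, therefore sum to at most $C\log p$ with probability $1-O(p^{-4})$. So all scores may be linearized at a cost $O_P(\log p/n)=o_P(T_1)$.

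Let $s(i)$ be the slice of observation $i$. Write $\alpha_i$ and $\alpha_i^*$ for its coefficients in this slice and in the whole sample. The linearized score of one partition is the maximum, over $e\in\{\pm1\}^g$, of

$$\frac2n\sum_iw_iu_{ik},\qquad w_i=e_{s(i)}\alpha_i-\bar e\,\alpha_i^*,\qquad\bar e=\sum_s\frac{n_s}ne_s.\tag{10}$$

Since $\mathbb Ee^{tu_{ik}}\le e^{t^2/6}$, any fixed coefficients $w_i$ and any $x>0$ satisfy

$$\mathbb P\Big(\frac2n\sum_iw_iu_{ik}>xT_1\Big)\le p^{-2x^2/v},\qquad v=\frac3n\sum_iw_i^2.\tag{11}$$

*Upper bound.* There are at most $G2^G=p^{o(1)}$ choices of $(g,e)$. If $j\ge3$, then $\mathbb Ev=1-\bar e^2$. As $\log p=o(n)$, Hoeffding's inequality gives $v\le1+o_P(1)$ simultaneously for all $j,g,e$. Thus (11), with $x=1+\delta/2$ and column $j$ fixed, allows a union bound over $p^2$ pairs.

There are fewer than $2p$ null pairs with $j\le2$, so for them it suffices to show that $v\le2+o(1)$. The $\alpha_i^I$ are then equally spaced in $[-1,1]$, and

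$$v=1+\bar e^2-2\bar e\sum_s\frac{n_s}ne_s\chi_s+o(1),\qquad\chi_s=\frac3{n_s}\sum_{s(i)=s}\alpha_i\alpha_i^*.$$

Within a slice, the $\alpha_i$ sum to zero and are ordered like the $\alpha^*_i$, so $\chi_s\ge0$. Since $|\alpha_i^*|\le1$, also $\chi_s\le\sqrt3+o(1)\le2$. Replacing $e$ by $-e$ if necessary, write $\bar e=1-2\nu\ge0$, where $\nu$ is the total weight of the negative signs. Then

$$v\le1+(1-2\nu)^2+4\nu(1-2\nu)+o(1)=2-4\nu^2+o(1).$$

*Lower bound.* Let $e_i^0=1$ if response $i$ has rank at most $n/2$, and $e^0_i=-1$ otherwise. For $3\le j<k$, put $\Lambda_{jk}=\frac2n\sum_ie_i^0u_{ij}u_{ik}$.

The maximum in (10) is unchanged if $e$ ranges over $[-1,1]^g$. Let $e_s$ be the common value of $e_i^0$ in slice $s$, or zero for the at most one slice containing both signs. Then $\sum_i(e_{s(i)}-\bar e-e_i^0)^2=O(n/g)$. By Hoeffding's inequality, with probability tending to one, (10) differs from $\Lambda_{jk}$ by at most $CT_1/\sqrt g$ for all $j,k,g$. Averaging over $g$ gives $\hat f_{jk}\ge\Lambda_{jk}-o_P(T_1)$ uniformly.

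Fix $x<1$ with $x>\max(1-\delta,1/\sqrt2)$, and condition on the first half of the columns $3,\dots,p$. By Hoeffding's inequality, we may assume that $\frac3n\sum_iu_{ij}u_{ij'}=\mathbb 1_{j=j'}+o(1)$ uniformly on this half. Take $j\neq j'$ in this half and $k$ in the other. Kolmogorov's bound, and (11) applied to $\Lambda_{jk}+\Lambda_{j'k}$, give

$$\mathbb P(\Lambda_{jk}>xT_1)\ge p^{-2x^2-o(1)},\qquad\mathbb P(\Lambda_{jk}>xT_1,\ \Lambda_{j'k}>xT_1)\le p^{-4x^2+o(1)}.$$

Since $2x^2>1$, Bonferroni's inequality yields $\mathbb P(\max_j\Lambda_{jk}>xT_1)\ge p^{1-2x^2-o(1)}$. These events are independent for different $k$. The number that occur is binomial with mean at least $p^{2-2x^2-o(1)}$. As $\log n\le G=o(\log p)$, this number exceeds $n$ with probability tending to one. ∎

**Theorem 4 (Sharp screening thresholds).** *Assume Conditions 2 and 3, and let $Y=X_1X_2+W$. In (a) and (b), let $W=\sigma\varepsilon$ with $0\le\sigma=\sigma_n\to0$. Each conclusion holds with probability tending to one.*

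*(a) Let $G=o(\log p)$. The pair $(1,2)$ is ranked first if $\liminf S/T_1>1$. It is not among the first $n$ pairs if $\limsup S/T_1<1$.*

*(b) Let $\log p=o(G)$. The pair $(1,2)$ is ranked first if $\liminf S/T_2>1$. It is ranked last among all $\binom p2$ pairs if $\limsup S/T_2<1$.*

*(c) If $W$ is nonconstant and has any fixed law, the pair $(1,2)$ is ranked first.*

**Proof.** In (a), $T_2=o(T_1)$, and we compare Lemma 4 with Lemma 5(b). In (b), $T_1=o(T_2)$, so Lemma 5(a) shows that all null scores are $(1+o_P(1))T_2$ uniformly. We again compare with Lemma 4. In (c), the null scores tend uniformly to zero by Lemma 5(a), while $\hat f_{12}\to f^\infty_{12}>0$ by Lemma 4 and Theorem 1. ∎

## 3. Results and discussion

The following scenarios use $Y=X_1X_2+\sigma\varepsilon$, Condition 2 and a constant $\beta>0$. They are asymptotic consequences of Theorem 4, and each conclusion holds with probability tending to one.

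### 3.1. Results for a growing dimension

Take $\sigma=0$, $G=\lceil\log n\rceil$ and $\log p\sim\beta n(\log\log n)^3/(\log n)^2$. Then $S/T_1\to2/(3\sqrt{\pi\beta})$. The algorithm of [5] ranks the true pair first if $\beta<4/(9\pi)$, and discards it if $\beta>4/(9\pi)$.

Even with Theorem 3 supplying the score, the deviation bound of [5] reaches only $\log p$ of order $n(\log\log n)^3/(\log n)^4$. The exact threshold is larger by a factor of order $(\log n)^2$. The failure does not contradict the theorem of [5], which concerns selection by a cutoff with no limit on the number of pairs kept.

### 3.2. Results for a growing number of slices

Take $\sigma=0$, $\log p=O(\log n)$ and $G\sim\beta n^{1/3}\log n$. Then $S/T_2\to\sqrt2/(3\beta)^{3/2}$. The true pair is first if $\beta<2^{1/3}/3$, and last if $\beta>2^{1/3}/3$. The reason is (9): thin slices suppress both the mean and the fluctuations of its Kendall's statistic, while every null pair gains a score from its fluctuations.

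### 3.3. Results for a vanishing noise

Take $G=\lceil\log n\rceil$, $\log p\sim n/\log n$ and $\sigma\sim\beta/(\sqrt{\log n}\,\log\log n)$. Then $S/T_1\to3\beta/(2\pi^{3/2})$. The true pair is discarded if $\beta<2\pi^{3/2}/3$, and ranked first if $\beta>2\pi^{3/2}/3$. Sure screening thus requires a minimum amount of noise. By Theorem 4(c), the analyst can supply it by adding independent noise of a fixed law to a noiseless response before slicing.

## 4. Conclusion

Less noise can make the fused interaction filter fail. For the product of two independent Gaussian predictors, the score splits to first order into a slicing term and a noise term, and their sum determines when the pair is selected. Any fixed nonconstant noise restores sure screening for all $\log p=o(n)$.

Some of the thresholds involve iterated logarithms, so they should not be read as numerical predictions for small samples. We have not determined the sharp constant when $G$ and $\log p$ have the same order. We also leave open whether the single product is the only noiseless model (1), with independent standard normal predictors, in which a true interaction has limit score zero.

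---

[1] Fan J., Lv J. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B. **70** (5), 849–911 (2008).

[2] Hao N., Zhang H. H. Interaction screening for ultrahigh-dimensional data. Journal of the American Statistical Association. **109** (507), 1285–1301 (2014).

[3] Reese R., Dai X., Fu G. Strong sure screening of ultra-high dimensional data with interaction effects. Preprint arXiv:1801.07785 (2018).

[4] Anzarmou Y., Mkhadri A., Oualkacha K. The Kendall interaction filter for variable interaction screening in ultra high dimensional classification problems. Journal of Applied Statistics. **50** (7), 1496–1514; arXiv:2010.06688.

[5] Chamlal H., Benzmane A., Ouaderhman T. Feature screening algorithm for high dimensional data. Mathematical Modeling and Computing. **10** (3), 703–711 (2023).

[6] Cook R. D., Zhang X. Fused estimators of the central subspace in sufficient dimension reduction. Journal of the American Statistical Association. **109** (506), 815–827 (2014).

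[7] Mai Q., Zou H. The fused Kolmogorov filter: a nonparametric model-free screening method. The Annals of Statistics. **43** (4), 1471–1497 (2015).

[8] Derumigny A., Fermanian J.-D., Min A. Testing for equality between conditional copulas given discretized conditioning events. Preprint arXiv:2008.09498 (2020).

[9] Pinelis I. On the non-degeneracy of Kendall's and Spearman's correlation coefficients. Preprint arXiv:0711.3400 (2007).

[10] Li Y., Zhu L.-X. Asymptotics for sliced average variance estimation. The Annals of Statistics. **35** (1), 41–69 (2007).

[11] Chen H., Varshney P. K., Kay S., Michels J. H. Noise enhanced nonparametric detection. IEEE Transactions on Information Theory. **55** (2), 499–506 (2009).

[12] Hoeffding W. A class of statistics with asymptotically normal distribution. The Annals of Mathematical Statistics. **19** (3), 293–325 (1948).

[13] Rio E. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability. **22** (1), 146–163 (2009).

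[14] Stout W. F. Almost Sure Convergence. Academic Press, New York (1974).
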